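# An Asymptotic Solution of the Dual Control Problem for Large Gaussian Linear Systems over Horizons Short Relative to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic control of a linear discrete-time system whose matrices are drawn once and never revealed. Optimizing over all adaptive controllers is Feldbaum's dual control problem. We solve it asymptotically in the state dimension $d$, for standard Gaussian noise and matrix perturbations with i.i.d. Gaussian rows and entries of order $d^{-1/2}$. A linear controller with memory is asymptotically optimal, and its cost is the minimum of an explicit polynomial. For networks of $N$ nominally identical agents, this holds at every uncertainty level and for all horizons $T=o(N)$, up to factors $1\pm o(1)$ in the cost and the uncertainty level. For arbitrary mean matrices, it holds under boundedness conditions for horizons up to a small power of $d$. For networks of stabilizable agents with moderate uncertainty and $1\ll T\ll N$, the optimal cost per step converges to the value of a convex program.

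## 1. Introduction

Plants built by the same process have different parameters. A natural model draws $(A,B)$ once per plant and judges a controller by its expected quadratic cost. Luo et al. (2026a,b) give PAC-Bayes methods for learning feedback gains in this model. They compare the learned gains with an LQG controller that knows the plant, and they raise the question of choosing a suitable controller space. Domain-randomized LQR optimizes such an average over static gains (Nguyen-Le and Matni, 2026) or over linear controllers with memory (Fujinami et al., 2026).

These works compare controllers within a chosen class. The more basic question is how well *any* controller can do. Inputs affect both the state and what is learned about the plant, so this is a dual control problem (Feldbaum, 1960). Its dynamic program runs over posterior distributions, and it has been analyzed mainly for very small systems (Åström and Helmersson, 1986; Wang et al., 2026).

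Related results concern different problems:

- parameters redrawn at every step, so that nothing can be learned (Athans et al., 1977);
- minimax criteria (Rantzer, 2026);
- random couplings that the controller knows (Urbani, 2021);
- bandits, which have no plant state (Singhvi et al., 2026).

The closest result is by Chen and Hazan (2021). They show that a Gaussian $A$ with sufficiently large variance forces a cost exponential in the dimension. To our knowledge, the Bayes-optimal cost and controller for large random systems have not been determined before.

### 1.1 Contributions

All lower bounds below are for the Gaussian model of Section 2.1.

- For networks, the optimum over all nonlinear, adaptive and centralized controllers is enclosed between two values of one finite-dimensional program (Theorem 1). The bounds are non-asymptotic, need no stability assumption, and hold for $T$ up to a small multiple of $N$. A decentralized linear controller achieves the upper bound.
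- For arbitrary mean matrices, the same program gives the optimum up to a vanishing error. This requires the dimension to exceed a fixed power of the horizon, the cost and the other problem constants (Theorem 2).
- For networks of stabilizable agents with uncertainty below a level independent of $N$, the optimum for $1\ll T\ll N$ is time-invariant and solves a convex program (Theorem 3).

Examples 2 and 3 show that, in general, neither the uncertainty restriction in Theorem 3 nor the restriction on the horizon can be dropped.

Several ingredients come from earlier work. Treating a random coupling as self-consistent colored noise is dynamical mean-field theory (Sompolinsky et al., 1988). The resulting power spectrum of an uncontrolled linear network appears in Ahmadian et al. (2015). Lemma 2 is a form of Gaussian conditioning (Bolthausen, 2014). Our orthogonalization is in the spirit of the reductions for iterative algorithms by Montanari and Wu (2022) and Chewi et al. (2023). We parameterize controllers by closed-loop responses, as in Wang et al. (2019).

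### 1.2 Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_{\min}$ is the smallest singular value. Cholesky factors are lower triangular with positive diagonal. The symbol $\int$ denotes the average over the unit circle, and $H^2$ denotes power series with square-summable real coefficients. Bold symbols stack a signal vertically over time.

## 2. Problem Formulation

### 2.1 System model and quadratic cost

There are $N\ge1$ agents, each with $n\ge1$ states and $m\ge1$ inputs, and $d=nN$. Collect the states and inputs as the columns of $X(t)\in\mathbb R^{n\times N}$ and $U(t)\in\mathbb R^{m\times N}$. Let $Z(t)$ stack $X(t)$ above $U(t)$. Starting from $X(0)=0$,

$$
X(t+1)=A_0X(t)+B_0U(t)+\Xi(t), \tag{1}
$$

$$
\xi(t):=\operatorname{vec}\Xi(t)=Gy(t)+w(t),\qquad y(t):=\frac{\sigma}{\sqrt d}\operatorname{vec}\big(DZ(t)\big). \tag{2}
$$

Here $D=[D_x\ D_u]\in\mathbb R^{p\times(n+m)}$ shapes the uncertainty, and $\sigma\ge0$ is its level.

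**Assumption 1.** All entries of $G\in\mathbb R^{d\times pN}$ and of $w(0),\dots,w(T-1)$ are independent standard Gaussians.

Equivalently, $x(t+1)=Ax(t)+Bu(t)+w(t)$ with

$$
[A\ \ B]=[I_N\otimes A_0\ \ \ I_N\otimes B_0]+\frac{\sigma}{\sqrt d}\,G\,[I_N\otimes D_x\ \ \ I_N\otimes D_u].
$$

With this scaling, the spectral norm of the perturbation does not vanish as $N$ grows. A diagonal $D$ makes all entries of $A$ and $B$ independent.

For $Q,R\succ0$, put $C=\operatorname{diag}(Q,R)^{1/2}$ and

$$
J=\frac1d\sum_{t=0}^T\|CZ(t)\|_F^2,\qquad J_T^\star=\inf\mathbb E J .
$$

The infimum is over all measurable causal controllers, possibly randomized. They observe the full state and know $(A_0,B_0,D,\sigma)$, but not $G$. Lower bounds on $J_T^\star$ therefore also cover controllers learned from any number of independent training plants. The input $U(T)$ is included only for convenience.

Since only the product $\sigma D$ matters, we normalize so that

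$$
D^\top D\preceq C^\top C. \tag{3}
$$

### 2.2 Preliminaries on linear controllers

Consider block matrices $\Phi$ with $(n+m)\times n$ blocks $\Phi_{ts}$, where $0\le t\le T$ and $0\le s<T$. Superscripts $x$ and $u$ select state and input rows. We say that $\Phi$ is *driven by* a block lower triangular matrix $M$ if

$$
\Phi_{ts}=0\ \ (s\ge t),\qquad \Phi^x_{t+1,s}=[A_0\ B_0]\Phi_{ts}+M_{ts}\ \ (t<T).
$$

A *response* $\Psi$ is a matrix driven by the identity. If $\Phi$ is driven by an invertible $M$, then $\Phi M^{-1}$ is a response.

The controller can recover past values of $\Xi$ from (1). Each response therefore defines a linear controller

$$
U(t)=\sum_{s<t}\Psi^u_{ts}\,\Xi(s),
$$

under which $\mathbf Z=\Psi\boldsymbol\Xi$. Each agent uses only its own history.

For a square block matrix $P$ with $(n+m)\times(n+m)$ blocks, define

$$
\mathcal C(P)=\frac1n\sum_{t=0}^T\operatorname{tr}(CP_{tt}C^\top),\qquad
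\mathcal D(P)=\Big(\frac1n\operatorname{tr}(DP_{ts}D^\top)\Big)_{0\le t,s<T}.
$$

Both maps preserve the semidefinite order. By (3), $\operatorname{tr}\mathcal D(P)\le\mathcal C(P)$ for $P\succeq0$. For a $T\times T$ matrix $\Gamma$, set

$$
F_\Psi(\Gamma)=\mathcal D\big(\Psi(\Gamma\otimes I_n)\Psi^\top\big),\qquad
g_\Psi(\Gamma)=\mathcal C\big(\Psi(\Gamma\otimes I_n)\Psi^\top\big).
$$

The program at the center of this paper is

$$
v_T(\Psi,\sigma)=\sum_{k=0}^{T-1}\sigma^{2k}g_\Psi\big(F_\Psi^k(I)\big),\qquad
v_T(\sigma)=\min_{\Psi}v_T(\Psi,\sigma). \tag{4}
$$

The objective is a polynomial in $\Psi$ and does not involve $N$. It is at least $\mathcal C(\Psi\Psi^\top)$, so the minimum over responses is attained.

### 2.3 Control objectives

We treat two kinds of large systems.

- **Case 1 (Networks).** The number $N$ of agents is large.
- **Case 2 (Arbitrary means).** Here $N=1$ and $n=d$ is large, so $(A_0,B_0)$ has no imposed structure.

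There are two goals.

- **Objective 1 (optimality).** Show that (4) determines $J_T^\star$. This is done in Section 3.
- **Objective 2 (synthesis).** Reduce (4) to a convex program for long horizons. This is done in Section 4.

## 3. Two Optimality Theorems for Linear Controllers

### 3.1 Comparison principle and innovations

**Lemma 1.** *Let $\Gamma$ be symmetric and $\alpha\ge0$. If $\Gamma\succeq\alpha I+\sigma^2F_\Psi(\Gamma)$, then $g_\Psi(\Gamma)\ge\alpha\,v_T(\Psi,\sigma)$. The same holds with both inequalities reversed.*

*Proof.* Entry $(t,t')$ of $F_\Psi(\Gamma)$ involves only entries $(s,s')$ with $s<t$ and $s'<t'$. Hence the $T$-th iterate of $F_\Psi$ vanishes. Substitute the inequality into itself $T$ times and apply $g_\Psi$. ∎

In particular, $\Gamma_\Psi:=\sum_k\sigma^{2k}F_\Psi^k(I)$ is the unique solution of $\Gamma=I+\sigma^2F_\Psi(\Gamma)$, and $g_\Psi(\Gamma_\Psi)=v_T(\Psi,\sigma)$.

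Now fix any controller. By conditioning on its random seed, we may assume it is deterministic. Let $\Gamma$ be the random matrix with entries $\mathbf 1\{t=s\}+y(t)^\top y(s)$ for $0\le t,s<T$. Then

$$
\Gamma=I+\sigma^2\mathcal D(\mathbf Z\mathbf Z^\top/N),\qquad J=\mathcal C(\mathbf Z\mathbf Z^\top/N). \tag{5}
$$

Let $L$ be the Cholesky factor of $\Gamma$. Its row $t$ is determined by $\xi(0),\dots,\xi(t-1)$. Define $E(t)\in\mathbb R^{n\times N}$ and $\varepsilon(t)=\operatorname{vec}E(t)$ by

$$
\boldsymbol\Xi=(L\otimes I_n)\mathbf E. \tag{6}
$$

The sequences $\xi$ and $\varepsilon$ determine each other causally.

**Lemma 2.** *Under every controller, $\varepsilon(0),\dots,\varepsilon(T-1)$ are independent standard Gaussian vectors.*

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. The density of $\boldsymbol\xi$ at a given point is $\mathbb E_G\prod_t\varphi(\xi(t)-Gy(t))$, where the vectors $y(t)$ are fixed by that point. This is the same integral as for non-random $y(t)$. It equals the $\mathcal N(0,\Gamma\otimes I_d)$ density at $\boldsymbol\xi$, namely $\prod_tL_{tt}^{-d}\varphi(\varepsilon(t))$.

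For a fixed past, the $t$-th factor is a probability density in $\xi(t)$. It is therefore the conditional density, and $\varepsilon(t)$ is standard Gaussian given the past. ∎

### 3.2 Optimality for networks

**Theorem 1.** *Under Assumption 1, let $\eta\in(0,1)$ and $N\ge64(n+m)T/\eta^2$. Put $\delta=e^{-\eta^2N/64}$.*

*(i) Under every controller, with probability at least $1-\delta$,*
$$J\ge(1-\eta)^2\,v_T\big((1-\eta)\sigma\big).$$

*(ii) Under the linear controller with response $\Psi$,*
$$\mathbb EJ\le(1+\delta)(1+\eta)^2\,v_T\big(\Psi,(1+\eta)\sigma\big).$$

*Consequently,*

$$
(1-\delta)(1-\eta)^2v_T\big((1-\eta)\sigma\big)\le J_T^\star\le(1+\delta)(1+\eta)^2v_T\big((1+\eta)\sigma\big). \tag{7}
$$

*Proof.* We use two standard facts (Davidson and Szarek, 2001).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/2}$.
- For a standard Gaussian $k\times l$ matrix with $k\le l$, the expected extreme singular values lie in $[\sqrt l-\sqrt k,\sqrt l+\sqrt k]$.

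(i) We extract a linear controller from the single realized trajectory.

*Step 1: a causal orthonormal frame.* For $t<T$, let $\mathcal V_t\subset\mathbb R^N$ be spanned by the rows of $U(0),\dots,U(t)$ and $E(0),\dots,E(t-1)$. This space is determined before $E(t)$ is drawn, and $\dim\mathcal V_t\le(n+m)T$. By (1) and (6), it contains the rows of $Z(0),\dots,Z(t)$.

Let $P_t$ be the orthogonal projector onto $\mathcal V_t^\perp$, and set

$$
O_t=P_tE(t)^\top\big(E(t)P_tE(t)^\top\big)^{-1/2},\qquad O=[O_0\ \cdots\ O_{T-1}].
$$

The inverse exists almost surely by Lemma 2. The columns of $O_t$ are orthogonal to $\mathcal V_t$ and belong to all later $\mathcal V_s$. Hence $O^\top O=I$, and

$$
Z(t)O_s=0\ \ (s\ge t),\qquad E(t)O_s=0\ \ (s>t). \tag{8}
$$

*Step 2: the frame preserves the noise.* By (8), $H=\mathbf EO/\sqrt N$ is block lower triangular. Put $\nu=\sqrt{(n+m)T/N}\le\eta/8$.

Given the past, $\sqrt NH_{tt}$ has the singular values of a standard Gaussian matrix with $n$ rows and at least $N(1-\nu^2)$ columns. Thus

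$$s_{\min}(H_{tt})\ge1-2\nu-\eta/4,$$

except with probability $e^{-\eta^2N/32}$.

For $s<t$, the frame $O_s$ is determined before $E(t)$. The entries of $\sqrt NH$ strictly below the block diagonal are therefore i.i.d. standard Gaussians. By Jensen's inequality, the expected norm of this part is at most that of a full $nT\times nT$ Gaussian matrix. So the strictly lower part of $H$ has norm at most $2\nu+\eta/4$, except with probability $e^{-\eta^2N/32}$.

Since $T+1\le e^{\eta^2N/128}$, a union bound gives $s_{\min}(H)\ge1-\eta$ with probability at least $1-\delta$.

*Step 3: comparison.* Work on this event. Multiply (1) on the right by $O/\sqrt N$ and use (8). This shows that $\Phi=\mathbf ZO/\sqrt N$ is driven by $M=(L\otimes I_n)H$. Hence $\Psi=\Phi M^{-1}$ is a response, and

$$
\mathbf Z\mathbf Z^\top/N\succeq\Phi\Phi^\top=\Psi MM^\top\Psi^\top\succeq(1-\eta)^2\,\Psi(\Gamma\otimes I_n)\Psi^\top .
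$$

By (5),

$$\Gamma\succeq I+(1-\eta)^2\sigma^2F_\Psi(\Gamma),\qquad J\ge(1-\eta)^2g_\Psi(\Gamma).$$

Lemma 1 is deterministic, so it applies although $\Psi$ depends on the trajectory. It gives $g_\Psi(\Gamma)\ge v_T(\Psi,(1-\eta)\sigma)\ge v_T((1-\eta)\sigma)$.

(ii) Let $s_-\le s_+$ be the extreme singular values of $\mathbf E/\sqrt N$. Now $\mathbf Z=\Psi(L\otimes I_n)\mathbf E$, so $\mathbf Z\mathbf Z^\top/N$ lies between $s_-^2$ and $s_+^2$ times $\Psi(\Gamma\otimes I_n)\Psi^\top$. Equation (5) and Lemma 1 give

$$
s_-^2\,v_T(\Psi,s_-\sigma)\le J\le s_+^2\,v_T(\Psi,s_+\sigma). \tag{9}
$$

The right side is a polynomial in $s_+$ of degree at most $2T$ with nonnegative coefficients. It is therefore at most

$$(1+\eta)^2\,v_T(\Psi,(1+\eta)\sigma)\,e^{2T(s_+-1-\eta)_+}.$$

Since $\mathbb P(s_+>1+\eta+r)\le e^{-N(\eta/2+r)^2/2}$ and $N\eta\ge128T$,

$$
\mathbb Ee^{2T(s_+-1-\eta)_+}\le1+\frac{2T\,e^{-N\eta^2/8}}{N\eta/2-2T}\le1+\delta .\qquad∎
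$$

For fixed agents and $T=o(N)$, nonlinearity, adaptation and communication together are thus worth no more than a $1-o(1)$ reduction of the noise and uncertainty levels. If $T^3/N\to0$, the choice $\eta=(TN)^{-1/4}$ gives $J_T^\star/v_T(\sigma)\to1$, even when the cost grows exponentially in $T$.

At a fixed horizon, the same controller also works when the distribution is unknown beyond its first two moments.

**Corollary 1.** *Fix $T$ and the agent model. Let the entries of $G$ be i.i.d. from any fixed law with mean zero, variance one and all moments finite. Let the noise be independent of $G$, centered and white, with identity covariance. Then, under each response $\Psi$, $\mathbb EJ\to v_T(\Psi,\sigma)$ as $N\to\infty$. A minimizer of (4) therefore minimizes the worst limiting cost over these laws.*

*Proof.* The quantity $\mathbb EJ$ is a fixed linear combination of expected normalized traces of words in the $N\times N$ blocks of $G/\sqrt N$ and their transposes. Wigner matrices with all moments finite are asymptotically free from bounded deterministic matrices that have a limiting joint distribution (Mingo and Speicher, 2017, Section 4.4). Viewing $G$ as a corner of a Wigner matrix shows that the limits of these traces do not depend on the entry law.

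For the Gaussian law, (9) and Theorem 1(ii) identify the limit. Theorem 1(i) shows that no controller has a limit below $v_T(\sigma)$ under that law. ∎

### 3.3 Optimality for arbitrary mean matrices

In Case 2, a single trajectory no longer supplies a response. We use a change of measure instead.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $N=1$, and let Assumption 1 and (3) hold. Suppose that $b\ge\max\{2,T,\sigma,v_T(\sigma)\}$, and that some response $\Psi^0$ satisfies $\|C\Psi^0_{ts}\|\le b$ for all $t,s$. If $d\ge b^c$, then*

$$
|J_T^\star-v_T(\sigma)|\le b^cd^{-1/8},
$$

*and some linear controller has $\mathbb EJ\le v_T(\sigma)+b^cd^{-1/8}$.*

*Proof.* Write $v=v_T(\sigma)$. The letter $e$ denotes a nonnegative quantity bounded by $b^{O(1)}d^{-1/8}$, with an absolute exponent. It may change from line to line. For large $c$, each occurrence is at most $1/2$. By (3) and (5),

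$$
\operatorname{tr}\Gamma\le T+\sigma^2J. \tag{10}
$$

*Lower bound.* It suffices to consider a deterministic controller with $\mu:=\mathbb EJ\le v$. By Markov's inequality, the event $\{J\le\mu+1/d\}$ has probability at least $1/(2bd)$. On this event, $\|L\|_F\le b^{O(1)}$ by (10).

Partition the possible values of $L$ into cubes of side $1/d$, and keep a most likely cube. This gives an event $\mathcal A$ and a fixed Cholesky factor $L_0$ such that

$$
\ln\frac1{\mathbb P(\mathcal A)}\le b^{O(1)}\ln d,\qquad\text{and on }\mathcal A:\quad J\le\mu+\frac1d,\quad\|L-L_0\|_F\le\frac Td .
$$

We use the triangular form of Talagrand's inequality (Talagrand, 1996; Bogachev et al., 2005). Let $\gamma$ be the standard Gaussian law and let $\pi\ll\gamma$. There is a map $\theta$ carrying $\gamma$ to $\pi$, whose $j$-th coordinate depends only on the first $j$ coordinates, such that

$$\mathbb E_{a\sim\gamma}\|\theta(a)-a\|^2\le2\,KL(\pi\|\gamma).$$

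Apply this to the law $\pi$ of $\boldsymbol\varepsilon$ given $\mathcal A$, with coordinates ordered by time. By Lemma 2, $KL(\pi\|\gamma)=\ln(1/\mathbb P(\mathcal A))$. Generate a trajectory from the innovations $\boldsymbol\varepsilon=\theta(\boldsymbol\varepsilon')$ with $\boldsymbol\varepsilon'\sim\gamma$, and write $\mathbb E'$ for expectation in this experiment. Set

$$
\Phi=\mathbb E'[\mathbf Z\boldsymbol\varepsilon'^\top],\qquad M=\mathbb E'[\boldsymbol\xi\boldsymbol\varepsilon'^\top].
$$

Because $\theta$ is triangular, $M$ is block lower triangular and $\Phi$ is driven by $M$. Bessel's inequality gives $\Phi\Phi^\top\preceq\mathbb E'\mathbf Z\mathbf Z^\top$. It also gives

$$
\|M-L_0\otimes I\|_F^2\le\mathbb E'\big\|(L\otimes I)(\boldsymbol\varepsilon-\boldsymbol\varepsilon')+((L-L_0)\otimes I)\boldsymbol\varepsilon'\big\|^2\le b^{O(1)}\ln d .
$$

Put $\Delta=\Psi^0(L_0\otimes I-M)$. Then $\Phi+\Delta$ is driven by $L_0\otimes I$, so $\Psi=(\Phi+\Delta)(L_0\otimes I)^{-1}$ is a response.

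We have $\mathcal C(\Phi\Phi^\top)\le\mu+1/d$ and $\mathcal C(\Delta\Delta^\top)\le b^{O(1)}(\ln d)/d$. By Cauchy–Schwarz, replacing $\Phi$ with $\Phi+\Delta$ changes $\mathcal C(\Phi\Phi^\top)$ and each entry of $\mathcal D(\Phi\Phi^\top)$ by at most $e$. Taking $\mathbb E'$ in (5) and writing $\Gamma_0=L_0L_0^\top$, we obtain

$$
\Gamma_0\succeq(1-e)I+\sigma^2F_\Psi(\Gamma_0),\qquad g_\Psi(\Gamma_0)\le\mu+e .
$$

Lemma 1 gives $\mu\ge v-e$.

*Upper bound, step 1: truncation.* Let $\Psi$ attain $v$. The matrix $\sum_{t,s}\Psi_{ts}^\top C^\top C\Psi_{ts}$ has trace at most $bd$. Let $\Pi$ be its spectral projector for eigenvalues at most $d^{1/4}$, so that $\operatorname{rank}(I-\Pi)\le bd^{3/4}$. Then

$$\Psi'_{ts}=\Psi_{ts}\Pi+\Psi^0_{ts}(I-\Pi)$$

defines a response with $\|C\Psi'_{ts}\|\le2d^{1/8}$. Moreover,

$$
\Psi'(\Gamma_\Psi\otimes I)\Psi'^\top\preceq\Psi(\Gamma_\Psi\otimes I)\Psi^\top+\Psi^0\big(\Gamma_\Psi\otimes(I-\Pi)\big)\Psi^{0\top}.
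$$

Since $\operatorname{tr}\Gamma_\Psi\le T+\sigma^2v$, the last term has $\mathcal C$-value at most $e$. Hence $\Gamma_\Psi\succeq(1-e)I+\sigma^2F_{\Psi'}(\Gamma_\Psi)$ and $g_{\Psi'}(\Gamma_\Psi)\le v+e$. Lemma 1 gives $v_T(\Psi',\sigma)\le v+e$.

*Step 2: concentration.* Under $\Psi'$ we have $Z(t)=\sum_{s,r}L_{sr}\Psi'_{ts}\varepsilon(r)$. The cost and the entries of $\mathcal D(\mathbf Z\mathbf Z^\top)$ are therefore sums of terms

$$L_{sr}L_{s'r'}\,\varepsilon(r)^\top K\varepsilon(r')/d .$$

Here $K$ ranges over $b^{O(1)}$ deterministic $d\times d$ matrices of norm at most $4d^{1/4}$.

The Hanson–Wright inequality bounds the probability that a standard Gaussian quadratic form with matrix $K$ deviates from its mean by $h$. The bound is $2\exp(-c'\min\{h^2/\|K\|_F^2,\ h/\|K\|\})$, with $c'>0$ absolute (Rudelson and Vershynin, 2013). Take $h=d^{7/8}$. Outside an event $\mathcal B$ of probability at most $b^{O(1)}\exp(-c''d^{1/4})$,

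$$
\Gamma\preceq(1+e\operatorname{tr}\Gamma)I+\sigma^2F_{\Psi'}(\Gamma),\qquad J\le g_{\Psi'}(\Gamma)+e\operatorname{tr}\Gamma .
$$

Lemma 1 and (10) yield $J\le v+e(1+J)$. Thus $J\le v+e$ outside $\mathcal B$.

*Step 3: the exceptional event.* Always $\|\xi(t)\|^2\le\Gamma_{tt}\|\boldsymbol\varepsilon\|^2$ and $\Gamma_{tt}\le1+\sigma^2\|CZ(t)\|^2/d$. Induction on $t$ gives $J\le\big(b^{O(1)}(1+\|\boldsymbol\varepsilon\|^2)\big)^T$, so $\mathbb EJ^2\le d^{O(T)}$. For large $c$, Cauchy–Schwarz then gives $\mathbb E[J\mathbf 1_{\mathcal B}]\le e$. ∎

For fixed $T$, the hypotheses hold with a constant $b$ whenever $\|A_0\|$, $\|C\|$ and $\sigma$ are bounded: take $\Psi^0$ to be the zero-input response. If some response has bounded blocks and $v_T(\sigma)=O(T)$, both uniformly in $d$, then $T$ may grow as a small power of $d$.

## 4. Computing Controllers by Minimizing a Convex Cost

Fix the agent model, and assume that $(A_0,B_0)$ is stabilizable. A response is *time-invariant* if $\Psi_{ts}=\Psi_{t-s}$. We identify it with the series $\Psi(\zeta)=\sum_{k\ge1}\Psi_k\zeta^k$, which satisfies the affine constraint

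$$\Psi^x=\zeta\big([A_0\ B_0]\Psi+I\big).$$

For $\Psi\in H^2$, define on the unit circle $c_\Psi=\|C\Psi\|_F^2/n$ and $f_\Psi=\|D\Psi\|_F^2/n$. Put

$$
V(\Psi,\sigma)=\int\frac{c_\Psi}{1-\sigma^2f_\Psi},\qquad V(\sigma)=\inf_\Psi V(\Psi,\sigma). \tag{11}
$$

The integrand is $+\infty$ where $\sigma^2f_\Psi\ge1$, and $V(\Psi,\sigma)=+\infty$ if $\Psi\notin H^2$. At $\sigma=0$, this is the LQR problem.

The next lemma controls how the Cholesky factor changes with the controller.

**Lemma 3.** *Let $L$ and $L_0$ be the Cholesky factors of $I+YY^\top$ and $I+Y_0Y_0^\top$, where $Y$ and $Y_0$ have $\tau$ square-summable rows. If $\|L_0\|\le\gamma$, then*
$$\|L-L_0\|_F\le\gamma\sqrt{1+\gamma}\,\|Y-Y_0\|_F.$$

*Proof.* Let $K$ be lower triangular with positive diagonal and singular values $s_i$. From $K_{tt}\ge1+\ln K_{tt}$ we get

$$
\|K-I\|_F^2\le\|K\|_F^2-\tau-2\ln\det K=\sum_i\big(s_i^2-1-2\ln s_i\big). \tag{12}
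$$

Take $K=L_0^{-1}L$. Then $s_i\ge1/\gamma$, since $\|L^{-1}\|\le1$. The inequality $s-1-\ln s\le(s-1)^2/(2\min\{s,1\})$ bounds each summand by $(1+\gamma)(s_i-1)^2$.

The $s_i$ are also the singular values of $L_0^{-1}[I\ \ Y]$, while those of $L_0^{-1}[I\ \ Y_0]$ all equal one. Mirsky's inequality gives $\sum_i(s_i-1)^2\le\|Y-Y_0\|_F^2$. Finally, $L-L_0=L_0(K-I)$. ∎

**Theorem 3.** *Let Assumption 1 and (3) hold, with $(A_0,B_0)$ stabilizable.*

*(a) The function $V(\cdot,\sigma)$ is convex. For every time-invariant response, $v_T(\Psi,\sigma)/T$ increases to $V(\Psi,\sigma)$.*

*(b) Let $\sigma>0$, and suppose that (11) has a minimizer $\Psi_\star$ with $\sigma^2c_{\Psi_\star}\le1/25$ almost everywhere. If $T\to\infty$ and $T/N\to0$, then*
$$J_T^\star/T\to V(\sigma),$$
*and the time-invariant controller $\Psi_\star$ attains this limit.*

*(c) There is $\sigma_0>0$, depending only on $(A_0,B_0,C,D)$, such that the hypothesis of (b) holds for all $\sigma\in(0,\sigma_0)$.*

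*Proof.* (a) The map $(M,s)\mapsto\|M\|_F^2/s$ is convex and decreasing in $s>0$, and $1-\sigma^2f_\Psi$ is concave in $\Psi$. This proves convexity.

Let $q_j$ and $h_i$ be the scalar entries of $C\Psi/\sqrt n$ and $D\Psi/\sqrt n$. Then $g_\Psi(F_\Psi^k(I))$ is the sum of the squared Frobenius norms of the $(T+1)\times T$ Toeplitz matrices of all products $q_jh_{i_1}\cdots h_{i_k}$.

For a series $\sum_{l\ge1}a_l\zeta^l$, this squared norm divided by $T$ equals $\sum_l(1-\frac{l-1}T)_+a_l^2$, which increases to $\sum_la_l^2$. If $\Psi\notin H^2$, the term $k=0$ already diverges. Otherwise the products lie in the Smirnov class, so their $H^2$ norms equal their boundary $L^2$ norms, finite or not. The limit is $\sum_k\sigma^{2k}\int c_\Psi f_\Psi^k=V(\Psi,\sigma)$.

(b) *Step 1: stationarity.* Let $K_0$ be the nominal LQR gain and $\Psi^0$ its response. Call $P\in H^2$ a *direction* if $P(0)=0$ and $P^x=\zeta[A_0\ B_0]P$.

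Let $\Theta$ be the stable transfer matrix from $u-K_0x$ to $(x,u)$. By the LQR completion of squares, we may multiply it on the right by a constant invertible matrix so that $(C\Theta)^*C\Theta=I$ on the circle. The directions are exactly the series $\Theta\Omega$ with $\Omega\in H^2$ and $\Omega(0)=0$. In particular, bounded directions are dense.

With $c$ and $f$ evaluated at $\Psi_\star$, define

$$
S=\frac1{1-\sigma^2f},\qquad\Lambda=cS,\qquad W=C^\top C+\sigma^2\Lambda D^\top D .
$$

Write $V=V(\sigma)$. Since $f\le c$,

$$
1\le S\le\tfrac{25}{24},\qquad\sigma^2\Lambda\le\tfrac1{24},\qquad\tfrac1n\operatorname{tr}(\Psi_\star^*W\Psi_\star)=\Lambda,\qquad\int\Lambda=V. \tag{13}
$$

Differentiating (11) along bounded directions and using density gives

$$
\int S\operatorname{tr}(P^*W\Psi_\star)=0\quad\text{for every direction }P. \tag{14}
$$

Let $\ell$ be the outer function with $|\ell|^2=S$ and $\ell(0)>0$.

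*Step 2: reduction.* Put $\eta=8\sqrt{(n+m)T/N}$, so that $\eta\to0$ and $\delta\to0$ in Theorem 1. Theorem 1(ii), part (a) and dominated convergence give $\limsup\mathbb EJ/T\le V$ under $\Psi_\star$. By Theorem 1(i), it remains to show

$$v_T(\sigma_T)\ge TV-o(T),\qquad\sigma_T=(1-\eta)\sigma.$$

Let $\Psi$ attain $v_T(\sigma_T)\le TV$. It need not be time-invariant. Let $L$ be the Cholesky factor of $\Gamma_\Psi$ at level $\sigma_T$, and put $\Phi=\Psi(L\otimes I)$. Then

$$LL^\top=I+\sigma_T^2\mathcal D(\Phi\Phi^\top),\qquad v_T(\sigma_T)=\mathcal C(\Phi\Phi^\top).$$

By averaging, some $\tau\in[T-\sqrt T,T]$ has $\sum_s\|\Phi_{\tau s}\|_F^2=O(\sqrt T)$. From now on, $L$ denotes its leading $\tau\times\tau$ section. For $0\le s<\tau$, put

$$L_s(\zeta)=\sum_{t<\tau}L_{ts}\zeta^t,\qquad\Phi_s(\zeta)=\sum_{t<\tau}\Phi_{ts}\zeta^t.$$

Extend $\Phi_s$ to $\tilde\Phi_s\in H^2$ by running the nominal system from $\Phi^x_{\tau s}$ at time $\tau$, under $K_0$ and without disturbance.

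For families $P=(P_s)_{s<\tau}$, write $\|P\|_W^2=\frac1n\sum_s\int\operatorname{tr}(P_s^*WP_s)$. Then $\|\Phi\|_W^2=O(T)$ and $\|\tilde\Phi-\Phi\|_W^2=O(\sqrt T)$.

*Step 3: the excess cost.* The equation for $LL^\top$ gives, on the circle,

$$\sum_s|L_s|^2=\tau+\frac{\sigma_T^2}{n}\sum_s\|D\Phi_s\|_F^2.$$

Multiply by $\Lambda$, integrate, and use (13) and $\sigma_T\to\sigma$. This yields

$$
v_T(\sigma_T)-\tau V\ \ge\ \frac1n\sum_s\int\|C\Phi_s\|_F^2-\tau V\ =\ \|\tilde\Phi\|_W^2-\|(\Psi_\star L_s)_s\|_W^2+o(T).
$$

Set

$$\Delta_s=\tilde\Phi_s-\Psi_\star L_s,\qquad r^2=\sum_s\int|L_s-\zeta^s\ell|^2.$$

Both terms of $\Delta_s$ solve the nominal dynamics with disturbance $L_sI$, and both are divisible by $\zeta^{s+1}$. Hence $\Delta_s/(\zeta^s\ell)$ is a direction. By (14), $\Delta_s$ is $W$-orthogonal to $\Psi_\star\zeta^s\ell$. Expanding the square and applying Cauchy–Schwarz with (13), we obtain

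$$
v_T(\sigma_T)-\tau V\ge\|\Delta\|_W^2-\frac{2}{\sigma\sqrt{24}}\,\|\Delta\|_W\,r-o(T). \tag{15}
$$

*Step 4: bounding $r$.* All boundary terms below have the form $\sum_k\min\{k,\tau\}a_k^2$ for a fixed square-summable sequence $(a_k)$. They are therefore $o(T)$.

For $0\le t<\tau$, let row $t$ of $Y$ list the entries of $\sigma_TD\Phi_{ts}/\sqrt n$ over all integers $s<\tau$, with zeros for $s<0$. Let row $t$ of $Y_0$ list in the same way the coefficients of $\zeta^t$ in $\sigma D\Psi_\star\zeta^s\ell/\sqrt n$, including $s<0$.

Then $I+YY^\top=LL^\top$. Also, $I+Y_0Y_0^\top$ is the $\tau\times\tau$ Toeplitz matrix $S_\tau$ of $1+\sigma^2fS=S$. We have

$$\tilde\Phi_s-\Psi_\star\zeta^s\ell=\Delta_s+\Psi_\star(L_s-\zeta^s\ell)$$

and $\sigma^2f\le1/25$. Hence

$$
\|Y-Y_0\|_F\le\sigma\|\Delta\|_W+r/5+o(\sqrt T).
$$

Let $L_0$ be the Cholesky factor of $S_\tau$, and let $\ell_\tau$ be the lower triangular Toeplitz matrix of $\ell$. The matrix $S_\tau-\ell_\tau\ell_\tau^\top$ is positive semidefinite with trace $o(T)$. Moreover $\|\ell_\tau^{-1}\|\le1$, and $\|\ell_\tau\|$ is bounded. So $K=\ell_\tau^{-1}L_0$ has $\det K\ge1$ and $\|K\|_F^2=\tau+o(T)$. By (12), $\|L_0-\ell_\tau\|_F=o(\sqrt T)$, and therefore

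$$r\le\|L-L_0\|_F+o(\sqrt T).$$

Apply Lemma 3 with $\gamma^2=25/24$, for which $\gamma\sqrt{1+\gamma}<3/2$. Solving for $r$ gives

$$r\le\tfrac{15}7\sigma\|\Delta\|_W+o(\sqrt T).$$

Since $\frac2{\sqrt{24}}\cdot\frac{15}7<0.9$, inequality (15) becomes

$$
v_T(\sigma_T)-\tau V\ge0.1\|\Delta\|_W^2-o(\sqrt T)\|\Delta\|_W-o(T)\ge-o(T).
$$

As $\tau=T-o(T)$, part (b) follows.

(c) Work in the Banach space of absolutely summable series $\Omega$ with $\Omega(0)=0$. Put $\Psi=\Psi^0+\Theta\Omega$, and form $S$ and $W$ from $\Psi$ as in Step 1. Let $\mathcal F(\Omega,\sigma)$ be the part of $S\Theta^*W\Psi$ consisting of strictly positive powers of $\zeta$.

Absolutely summable Fourier series form a Banach algebra, so $\mathcal F$ is smooth near $(0,0)$. Optimality of LQR and $(C\Theta)^*C\Theta=I$ give $\mathcal F(\Omega,0)=\Omega$. By the implicit function theorem, there is a solution $\Omega(\sigma)\to0$ of $\mathcal F=0$ for small $\sigma$.

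The corresponding response satisfies (14), so it minimizes (11) by convexity of the integrand. Its function $c_\Psi$ stays uniformly bounded as $\sigma\to0$. Hence $\sigma^2c_\Psi\le1/25$ for small $\sigma$. ∎

The design procedure is thus to minimize (11), a convex problem for a single agent, and then check the inequality in (b). When the check succeeds, the controller is asymptotically optimal among all adaptive controllers for the whole network.

## 5. Examples

The examples are analytical.

**Example 1 (Scalar agents at every uncertainty level).** Let $n=m=1$, $A_0=a$, $B_0=b$, $Q=R=1$ and $\sigma D=\operatorname{diag}(\sigma_A,\sigma_B)$. Define

$$
\rho=\min_k\Big\{|a+bk|+\sqrt{\sigma_A^2+\sigma_B^2k^2}\Big\},
$$

and let $k$ attain the minimum. We claim that

$$
\frac{\rho^{2(T-1)}}{T}\le v_T(\sigma)\le(1+k^2)\,T\sum_{t<T}\rho^{2t}. \tag{16}
$$

For the upper bound, use the static gain $k$. Put $\mu=a+bk$ and $s^2=\sigma_A^2+\sigma_B^2k^2$. The expansion in Theorem 3(a) bounds its cost by

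$$(1+k^2)\,T\sum_{t<T}\sum_{j\le t}\binom tj^2\mu^{2(t-j)}s^{2j}.$$

The inner sum is at most $\rho^{2t}$.

For the lower bound, the minimax theorem gives $|\lambda|\le1$ and $\alpha^2+\beta^2\le1$ such that

$$\lambda b+\beta\sigma_B=0,\qquad\lambda a+\alpha\sigma_A=\rho.$$

For any response, let $K$ consist of the first $T$ rows of $\alpha\sigma_A\Psi^x+\beta\sigma_B\Psi^u$. Then $\sigma^2F_\Psi(\Gamma)\succeq K\Gamma K^\top$ for $\Gamma\succeq0$. Hence $v_T(\Psi,\sigma)\ge\sum_{j<T}p_j^2$, where $p_j=(\Psi^xK^j)_{T,0}$.

If $\lambda\ne0$, feed $\Psi$ the disturbance $(I-K/\lambda)^{-1}e_0$, where $e_0$ is the unit impulse at time zero. The input cancels, leaving $x(1)=1$ and $x(t+1)=(\rho/\lambda)x(t)$ for $t\ge1$. Thus

$$\sum_jp_j\lambda^{T-1-j}=\rho^{T-1}.$$

If $\lambda=0$, the identity still holds, because $\Psi^x$ has a unit subdiagonal and so $p_{T-1}=\rho^{T-1}$. Cauchy–Schwarz proves (16).

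Combine this with Theorem 1. If $\rho<1$, a static gain has bounded expected cost per step up to a time proportional to $N$. If $\rho>1$, every controller pays $e^{\Omega(N)}$ by such a time, with high probability.

For a centered Gaussian $A$ and $B=I$, the transition occurs at entry variance exactly $1/N$. The lower bound of Chen and Hazan (2021), stated for noiseless systems, uses variance $40/N$.

**Example 2 (Time variation can be essential).** Let

$$
A_0=\begin{bmatrix}2&0\\1/4&2\end{bmatrix},\quad B_0=\begin{bmatrix}1\\0\end{bmatrix},\quad C=I,\quad D=[0\ \ 0\ \ 1],\quad\sigma=\tfrac14 .
$$

Suppose a time-invariant response has $V(\Psi,\sigma)<\infty$, and let $(x_1,x_2,u)$ be its second column. Since $\sigma^2f_\Psi<1$, we have $\|u\|_\infty\le4\sqrt2$. The constraints read

$$(1-2\zeta)x_1=\zeta u,\qquad(1-2\zeta)x_2=\zeta(x_1/4+1).$$

They force $x_1(1/2)=-4$ and $u'(1/2)=16$. Cauchy's estimate then gives $\|u\|_\infty\ge8$, a contradiction. Hence $v_T(\Psi,\sigma)/T\to\infty$ for every time-invariant response, including every static gain.

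Now put $H=[A_0B_0\ \ B_0]$. At each even time $t$, choose the next two inputs as $-H^{-1}A_0^2x(t)$. Each pair of inputs then responds only to the preceding pair of disturbances. The two disturbance coordinates act through the matrices

$$M_1=-H^{-1}A_0^2H,\qquad M_2=-4H^{-1}A_0^2(A_0-2I)H.$$

Thus $\Gamma_\Psi$ is block diagonal, with $2\times2$ blocks satisfying

$$
\Gamma_{j+1}=I+\tfrac{\sigma^2}2\big(M_1\Gamma_jM_1^\top+M_2\Gamma_jM_2^\top\big).
$$

The matrices $M_1$ and $M_2$ are simultaneously triangular, with diagonals $(-4,-4)$ and $(0,0)$. The recursion therefore has spectral radius $8\sigma^2=1/2$, and $v_T(\sigma)=O(T)$. So the optimal controller need not be time-invariant when the uncertainty restriction of Theorem 3 is dropped.

**Example 3 (The horizon scale is sharp).** In Example 1, take $a=0$, $b=1$, $\sigma_B=0$ and $\sigma_A=1/4$. The unit subdiagonal of $\Psi^x$ gives

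$$v_T(\sigma)\ge\sum_{j<T}(T-j)\sigma_A^{2j},$$

with equality for zero input. By (7), $J_T^\star/T\to16/15$ when $1\ll T\ll N$.

Now let $N\to\infty$ with $T/N\to\infty$. Apply zero input for $\tau$ steps, where $N\ll\tau\ll T$. With probability tending to one, $\|A\|\le0.6$, and the least-squares estimate satisfies $\|\hat A-A\|=O(\sqrt{N/\tau})$ (Jedra and Proutiere, 2020).

Afterwards use $u=-\hat Ax$. The closed-loop matrix tends to zero in norm, and $\|\hat A\|_F^2/N\to1/16$. Hence $J/T\to17/16<16/15$ in probability. The lower bound of Theorem 1(i) therefore fails once $T\gg N$.

## 6. Conclusion and Future Work

For the large Gaussian systems and horizons considered here, the dual control problem reduces asymptotically to the explicit program (4). Linear controllers with memory form a sufficient controller space, while static gains in general do not. For networks with moderate uncertainty, the long-run solution is the convex program (11).

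Three questions remain open. We do not determine the exact optimum when $T$ is proportional to $N$. We do not give an efficient algorithm for (4) at large uncertainty. Finally, our lower bounds use Gaussian parameters and noise, and adaptive controllers may be able to exploit other distributions.
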